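\documentclass[letterpaper, 11pt, notitlepage]{article}
\usepackage{amsmath, amssymb, amsthm, natbib, fullpage}
\newtheorem{mythm}{Theorem}
\newtheorem{mylemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{A Dimension-Free Pivot for Confidence Regions\\ under Model Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence region for a pseudo-true parameter can be obtained by inverting the score, studentized by its own sample second-moment matrix. Existing theory for this pivot requires either that the dimension $p$ be much smaller than the sample size $n$, or that the scores have a special structure such as symmetry or independent components. We remove both requirements by studentizing each pair of scores with the other $n-2$ and calibrating the result with random signs. Assuming only $2+\delta$ moments and nondegeneracy for one-dimensional projections of the score, the coverage error is at most $Cn^{-c}$ whenever $p/n$ is bounded below one. With a ridge term the bound holds for every $p$. No local power is lost: the method matches the optimal test with known covariance when $p=o(n)$, and it matches Hotelling's exact test for normal scores when $p$ is proportional to $n$. In contrast, the coverage of the uncorrected pivot tends to zero once $p\gg n^{2/3}$, even in a homoscedastic linear regression.
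\end{abstract}

\section{Introduction}

When a likelihood is misspecified, its maximizer estimates a pseudo-true parameter $\theta^\ast$. Almost the only thing known about the score at $\theta^\ast$ is that it has mean zero. The usual confidence region is built on the sandwich variance of \citet{huber} and \citet{white}. It undercovers in small samples, and many adjustments to the variance or to the critical value have been proposed \citep{mw,kc,fg}.

\citet{hh} argued that it is better to remove an approximation than to compensate for it. They evaluate the variance of the score at the hypothesized parameter, and invert the resulting pivot. In their experiments this improves coverage, and they show that it is asymptotically equivalent to the sandwich when the dimension is fixed. They also found that small-sample coverage deteriorates as parameters are added. They suggested that the cause is the quadratic growth in the number of covariances to be estimated. This raises a basic question. How large can the dimension be if a region is to use the full estimated covariance, assume nothing about the form of the score distribution, and lose no efficiency?

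Earlier work gives three kinds of answer. The first keeps the dimension small. The pivot is a monotone function of Hotelling's statistic, whose fixed-dimensional theory is very precise \citep{wz,jlwz}. For the closely related empirical likelihood and continuously updated GMM statistics, \citet{hmv} and \citet{nw} use conditions such as $p^3/n\to0$, and \citet{cpq} reach $p=o(n^{1/2})$ in a factor model. For the likelihood ratio in a correctly specified exponential family, \citet{portnoy} requires $p=o(n^{2/3})$.

The second allows $p$ to be proportional to $n$, but restricts the distribution. \citet{bs} treat Hotelling's statistic under normality. \citet{pz} and, with a ridge, \citet{lappw} treat linear images of vectors with independent coordinates. \citet{pinelis} and \citet{bl} assume symmetry. The score of a misspecified regression has none of these properties, since all of its coordinates are multiplied by the same, possibly skewed, residual.

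The third gives up the full covariance matrix. \citet{cq} and \citet{wx} do not studentize the vector, and \citet{pa} use only the diagonal. \citet{ck} studentize each coordinate of the score and take a maximum, which allows $p$ within logarithmic factors of $n$ under fourth moments; see \citet{sz} for sharp results on such maxima. These procedures depend on the parametrization, and their statistics do not adjust for correlation among the scores.

We show that none of these concessions is needed. The pivot still contains a plug-in step, because every score is used to estimate the matrix that studentizes it. Removing that step gives a statistic with a closed form that is valid up to any fixed fraction $p/n<1$, and has the local power of the exact normal-theory test. To our knowledge, it is the first procedure shown to have both properties without a structural assumption on the scores.

The ingredients have precedents. \citet{as} traced a bias in minimum distance estimation to the dependence between moments and their estimated weights, and \citet{khs} treated it by leaving observations out. \citet{pa} use leave-two-out diagonal weights. \citet{hgf} calibrate score tests by random signs in fixed dimension, and \citet{wx} do so for an unstudentized statistic in high dimension. What is new here is the analysis of a full inverse matrix that is not consistent, and whose fluctuations contribute to the statistic at first order.

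Section \ref{method} derives the method. Section \ref{coverage} states the coverage theorem and gives a regression in which the uncorrected pivot fails. Section \ref{efficiency} treats efficiency, and Section \ref{discuss} describes what remains open. Proofs are in the appendices.

\section{Leave-Out Pivot Method}\label{method}

Let $y_1,\ldots,y_n$ be independent and identically distributed. Fix a candidate value $\theta$, and let $X_i\in\mathbb R^p$ be the score of $y_i$ at $\theta$. Any other estimating function can be used, and its dimension need not equal that of $\theta$. Write
\[
\mu=EX_1,\qquad B=EX_1X_1^T,\qquad V=\sum_{i=1}^nX_iX_i^T .
\]
We assume that $B$ is nonsingular. At $\theta=\theta^\ast$ we have $\mu=0$. The pivot of \citet{hh} is
\begin{equation}\label{oldpivot}
T=\Big(\sum_iX_i\Big)^TV^{-1}\Big(\sum_iX_i\Big)=p+\sum_{i\ne j}X_i^TV^{-1}X_j .
\end{equation}
Comparing $T$ with $\chi^2_p$ rests on two approximations:
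\begin{enumerate}
\item $V$ can be treated as unrelated to the scores that it multiplies;
\item the reference distribution is the one that would apply to normal scores with $B$ known.
\end{enumerate}

Under the first approximation, each term of the last sum in \eqref{oldpivot} would have mean zero. For skewed scores each has a small bias, and there are $n(n-1)$ terms. We therefore remove $X_i$ and $X_j$ from the matrix that stands between them. For a nonrandom matrix $D\succeq0$, which may depend on $\theta$, define
\begin{equation}\label{Udef}
U_{ij}=X_i^T\Big(D+\sum_{k\ne i,j}X_kX_k^T\Big)^{-1}X_j,\qquad i\ne j.
\end{equation}
The basic choice is $D=0$, which makes the method invariant to invertible linear transformations of the score. Only one inverse has to be computed. If $P_{ij}=X_i^T(V+D)^{-1}X_j$, the Woodbury formula gives
\begin{equation}\label{closed}
U_{ij}=\frac{P_{ij}}{(1-P_{ii})(1-P_{jj})-P_{ij}^2}.
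\end{equation}

The second approximation fails when $p/n$ is not small. We replace it by a reference distribution computed from the data. For $a\in\{-1,1\}^n$ put $U(a)=\sum_{i\ne j}a_ia_jU_{ij}$. Let $\one$ be the vector of ones and let $\epsilon$ be a vector of independent random signs. The \emph{leave-out pivot} and its confidence region are
\begin{equation}\label{region}
\pi(\theta)={\Pr}_\epsilon\{U(\epsilon)\ge U(\one)\},\qquad
\mathcal C_n=\{\theta:\pi(\theta)>\alpha\},
\end{equation}
where the probability is taken with the data fixed. If an inverse in \eqref{Udef} does not exist, we set $\pi(\theta)=1$.

Changing the signs of the scores by $a$ changes $U_{ij}$ to $a_ia_jU_{ij}$. Hence, if the scores at $\theta^\ast$ are symmetric, $\pi(\theta^\ast)$ is an ordinary randomization $p$-value, and the coverage is at least $1-\alpha$ for every $n$ and $p$. This applies to linear regression with heteroscedastic normal errors. The rest of the paper concerns scores that need not be symmetric.

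\section{Coverage Theory and Regression Example}\label{coverage}

We first show that the leave-out pivot is nearly uniform, with an error bound that does not involve the dimension. We then show that the first approximation in Section \ref{method} cannot be kept.

\subsection{Coverage in Any Dimension}

Fix $0<\delta\le1$, $K\ge1$ and $0<\eta<1$.

\medskip\noindent\textbf{Condition 1.} For all $u\in\mathbb R^p$, $\;E|u^TX_1|^{2+\delta}\le K(u^TBu)^{1+\delta/2}$.

\medskip\noindent\textbf{Condition 2.} At least one of the following holds:
\begin{enumerate}
\item[(a)] $p/n+\sup_{u\ne0}\Pr\{(u^TX_1)^2\le\eta^2u^TBu\}\le1-\eta$;
\item[(b)] $D$ is nonsingular and $\tr(BD^{-1})\le1/\eta$.
\end{enumerate}

\begin{mythm}\label{main}
There are constants $C,c>0$, depending only on $\delta$, $K$ and $\eta$, such that whenever Conditions 1 and 2 hold at $\theta^\ast$,
\[
\sup_{0<\alpha<1}\big|\Pr(\theta^\ast\in\mathcal C_n)-(1-\alpha)\big|\le Cn^{-c}.
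\]
\end{mythm}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

Condition 1 is Lyapunov's condition for the one-dimensional $t$-test, imposed in each direction. It cannot be weakened to $\delta=0$, because no informative procedure is then uniformly valid, even for $p=1$ \citep{bahadur}. It allows general dependence among the coordinates, and it does not imply concentration of the length of the score. For example, consider a misspecified linear regression with covariates $z$. The condition holds if $E(u^Tz)^4$ is bounded over unit vectors, the population residual has a bounded sixth moment, and the eigenvalues of $B$ are bounded below.

Condition 2 ensures that the inverses are well behaved. Part (a) covers $D=0$. If the standardized projections have uniformly bounded densities, it holds whenever $p/n$ is bounded below one. By the Paley--Zygmund inequality, it follows from Condition 1 alone when $p/n$ is less than a constant depending on $\delta$ and $K$. Both terms in (a) are needed: if the score vanishes with probability $\omega$, then $V$ has rank at most about $(1-\omega)n$.

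Part (b) places no restriction on $p$. One may take $D$ to be $p$ times the information matrix of one observation under the working model. Then (b) says that the average overdispersion is bounded. Alternatively, set aside $\lceil\sqrt n\rceil$ observations, and take $D$ to be the identity times the average squared length of their scores. By \eqref{lln} below, (b) then holds with $\eta=1/2$ outside an event of probability $Cn^{-c}$. This version satisfies the conclusion of Theorem \ref{main} in every dimension under Condition 1 alone.

The theorem uses no smoothness in $\theta$ and no identification condition. It therefore also gives a version of the statistic of \citet{sw} that is valid with a number of moment conditions proportional to $n$.

The proof replaces the entries of $\one$ by random signs, one at a time. Observation $i$ affects the statistic linearly through its own terms, and nonlinearly through the inverses in all other terms. Limit theorems for cross-validation usually require the second effect to be negligible \citep{bayle}. When $p$ is proportional to $n$, the two effects here have the same order. We show that they are nevertheless almost uncorrelated, because the second is a rank-one change of a matrix.

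\subsection{Regression with Skewed Errors}

Take the working model to be a normal linear regression with an intercept, and let the truth be
\begin{equation}\label{example}
y_i=(1,z_i^T)\theta^\ast+e_i,\qquad z_i\sim N(0,I_{p-1}),\qquad
\Pr(e_i=2)=\tfrac13,\quad\Pr(e_i=-1)=\tfrac23,
\end{equation}
with $e_i$ independent of $z_i$. The mean is correctly specified, and the errors are bounded and homoscedastic. The score at $\theta^\ast$ is proportional to $e_i(1,z_i^T)^T$. It satisfies Conditions 1 and 2(a) when $p/n$ is bounded below one, so the coverage of $\mathcal C_n$ tends to $1-\alpha$.

\begin{mythm}\label{fail}
In model \eqref{example}, suppose that $p/n^{2/3}\to\infty$ and $\limsup p/n<1$. Then, at $\theta^\ast$, $(T-p)/\sqrt p\to\infty$ in probability.
\end{mythm}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

The $\chi^2_p$ distribution, the exact law of $T$ for normal scores, and the random-sign distribution of $T$ all have mean $p$ and variance at most $2p$. With any of these calibrations, the coverage of the region based on $T$ tends to zero. Together, the two theorems locate the difficulty in the reuse of each score. Estimating $p(p+1)/2$ covariances does not by itself prevent correct coverage.

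\section{Efficiency Theory}\label{efficiency}

Correct coverage is useful only if false values are excluded. We measure efficiency by the probability that $\mathcal C_n$ contains a given false value $\theta$. The relevant distance is
\[
\lambda=n\mu^TB^{-1}\mu,
\]
with $\mu$ and $B$ evaluated at $\theta$. Write $\chi_p^2(\lambda)$ for a noncentral chi-squared variable, $\Phi$ for the standard normal distribution function, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

\begin{mythm}\label{power}
Let $D=0$ and fix $\alpha$. Consider a sequence of problems and values $\theta$ at which Conditions 1 and 2(a) hold with fixed constants.
\begin{enumerate}
\item[(i)] If $\lambda/\sqrt p\to\infty$, then $\Pr(\theta\in\mathcal C_n)\to0$.
\item[(ii)] If $p/n\to0$, then $\Pr(\theta\in\mathcal C_n)=\Pr\{\chi^2_p(\lambda)\le\chi^2_{p,1-\alpha}\}+o(1)$.
\item[(iii)] If the scores are normal, then $\Pr(\theta\in\mathcal C_n)$ differs by $o(1)$ from the acceptance probability of Hotelling's exact test. When $p\to\infty$, both equal
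\[
\Phi\Big(z_{1-\alpha}-\frac{\lambda}{\sqrt{2p}}\sqrt{1-p/n}\Big)+o(1).
\]
\end{enumerate}
\end{mythm}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

For normal scores with known covariance, the chi-squared test is maximin \citep{lr}. Thus the rate in (i) cannot be improved, and (ii) attains the optimal constant, for every distribution in our class. For normal scores with unknown covariance, Hotelling's test is uniformly most powerful among linearly invariant tests. By (iii), an analyst who knew the scores to be normal could not do better with an invariant procedure.

Sample splitting would also remove the reuse of scores, but at a large cost. Suppose that $m>p$ observations estimate $B$ and the others form the pairs. For normal scores, the limits \eqref{limits} below show that the factor $\sqrt{1-p/n}$ in (iii) becomes $(1-m/n)\sqrt{1-p/m}$. At $p=n/2$ the best split gives $0.17$, while the leave-out pivot gives $0.71$.

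\section{Discussion}\label{discuss}

\citet{hh} improved the sandwich by declining to plug an estimate of the parameter into the variance. We have also declined to plug a score into its own studentizing matrix. The resulting region is valid in finite samples for symmetric scores. For general scores it is uniformly asymptotically exact, under the moment condition used in one dimension, and it keeps the local power of normal theory.

Three questions remain. The exponent $c$ produced by our proof is small and we do not claim that it is sharp, so Theorem \ref{main} should be read as a uniformity statement and not as a numerical guarantee. Theorem \ref{power} concerns each false value separately, and does not describe the global shape or volume of $\mathcal C_n$. Finally, projecting $\mathcal C_n$ gives valid regions for subvectors, but these will usually be conservative.

\appendix
\section{Coverage Results}\label{appA}

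Conditions 1 and 2 are assumed in all the lemmas. The positive constants $C$ and $c$ depend only on $\delta,K,\eta$ and may change from line to line. We may assume $n\ge C$. Put $r=2+\delta$. We write $|\cdot|$ for the length of a vector, $\|\cdot\|$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable or vector.

Replacing $X_i$ by $B^{-1/2}X_i$ and $D$ by $B^{-1/2}DB^{-1/2}$ leaves \eqref{Udef} unchanged, so we take $B=I_p$. We allow $\mu\ne0$, for use in Appendix \ref{appB}, and set $Y_i=X_i-\mu$. Then $|\mu|\le1$ and $EY_iY_i^T\preceq I_p$. For a fixed matrix $A$, Condition 1 and Minkowski's inequality in $L^{r/2}$ give
\begin{equation}\label{mom}
\|AX_1\|_r\le C\|A\|,\qquad\|X_1^TAX_2\|_r\le C\|A\|,
\end{equation}
and the same bounds hold for the $Y_i$. For nonzero $A\succeq0$, the inequality of \citet{vbe} then gives
\begin{equation}\label{lln}
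E\Big|\frac{\tr(AV)}{n\tr A}-1\Big|^{r/2}\le Cn^{-\delta/2}.
\end{equation}
Define
\[
\Gamma=(nI_p+D)^{-1},\qquad\gamma=\|\Gamma\|,\qquad s=n\gamma .
\]
We have $\Gamma\preceq I_p/n$, and Condition 2 gives $\tr\Gamma\le C$. Hence $\gamma^2\le C/n$. When $D=0$, $s=\sqrt p$.

The first lemma belongs to a well-developed theory of smallest eigenvalues \citep{km,yaskov}. We prove the form that we need.

\begin{mylemma}\label{eig}
There is a constant $L\le C$ such that, with probability at least $1-Ce^{-cn}$,
\[
D+\sum_{k\le n-6}X_kX_k^T\succeq(L\Gamma)^{-1}.
\]
If $p/n\to0$, then also $V\succeq\{1-o_P(1)\}nI_p$.
\end{mylemma}
\begin{proof}
Write $V_m=\sum_{k\le m}X_kX_k^T$. Fix $R\succeq0$, and let $d=\tr(I_p+R)^{-1}$ and $\phi(t)=\min(t^2,M^2)$. For unit $u$ we have $E\phi(u^TX_1)\ge1-KM^{-\delta}$. The unit vectors with $u^TRu\le1$ lie in the ellipsoid $u^T(I_p+R)u\le2$. Over this ellipsoid, the supremum of $m^{-1}\sum_{k\le m}\epsilon_ku^TX_k$ has expectation at most $(2d/m)^{1/2}$. Apply the symmetrization, contraction and bounded difference inequalities \citep{blm} to $\phi(u^TX_k)$. With probability at least $1-\exp(-2mt^2/M^4)$,
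\begin{equation}\label{lower}
V_m/m+R\succeq\{1-KM^{-\delta}-4M(2d/m)^{1/2}-t\}I_p ,
\end{equation}
the directions with $u^TRu>1$ being trivial. Taking $R=0$, $M$ large and $t$ small proves the second claim.

Next take $R=A/(\tau n)$, where $A\succeq0$ and $0<\tau\le1$. By \eqref{lower} there is $c_0>0$, depending only on $K$ and $\delta$, such that for $m\le n$,
\begin{equation}\label{boost}
\tau n\tr(A+\tau nI_p)^{-1}\le c_0m
\quad\Longrightarrow\quad
\Pr(V_m+A\succeq\tau mI_p/2)\ge1-e^{-c_0m}.
\end{equation}
It suffices to prove $V_{n-6}+D\succeq cnI_p$, since this can be averaged with $V_{n-6}+D\succeq D$. Under Condition 2(b), use \eqref{boost} with $A=D$, $m=n-6$ and a small constant $\tau$.

Under Condition 2(a), let $\omega$ be the supremum appearing there. Put $l=\lceil(1-\eta/2)n\rceil$ and $H=(V_l+\tau nI_p)^{-1}$, and let $H_k\succeq H$ be the same inverse without observation $k$. Since $\sum_{k\le l}X_k^THX_k\le p$,
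\[
l-p\le\sum_{k\le l}E\frac1{1+X_k^TH_kX_k}\le l\omega+lE\frac1{1+\eta^2\tr H}.
\]
For the second inequality, diagonalize $H_k$ and apply Jensen's inequality, with weights proportional to its eigenvalues. Now $l(1-\omega)-p\ge\eta n/2$, so the last expectation is at least $\eta/2$. Hence $\Pr(\tr H\le4\eta^{-3})\ge\eta/4$.

Changing one observation changes $\tr H$ by at most $1/(\tau n)$. By the bounded difference inequality, for large $n$ we have $\tr H\le4\eta^{-3}+2$ with probability at least $1-2e^{-2\tau^2n}$. Condition on the first $l$ observations, and apply \eqref{boost} to the next $m=n-6-l\ge\eta n/4$, with $A=V_l$ and a small constant $\tau$.
\end{proof}

Define $G=(V+D)^{-1}$ if $V+D\succeq(L\Gamma)^{-1}$, and $G=0$ otherwise. For a function $\Psi$ of the sample and an index set $I$, let $\Psi^{(I)}$ be its value when $X_k$ is replaced by zero for all $k\in I$. Put $\Delta_k\Psi=\Psi-\Psi^{(k)}$ and $\Delta_J=\prod_{k\in J}\Delta_k$. We always have $0\preceq G^{(I)}\preceq L\Gamma$. By Lemma \ref{eig}, outside an event of probability $Ce^{-cn}$, every $G^{(I)}$ with $|I|\le6$ is the actual inverse. We may therefore take $U_{ij}=X_i^TG^{(ij)}X_j$ from now on.

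For a square-integrable function $\Psi$ of the sample with values in a Euclidean space, let $\Psi=\sum_S\Psi_S$ be its Hoeffding decomposition. The terms are orthogonal, and $\Psi_S$ depends only on $(X_k)_{k\in S}$ and has mean zero in each of these variables. Set
\[
N_m(\Psi)=\sum_S(1+|S|)^mE\|\Psi_S\|^2 .
\]
Part (c) of the next lemma is a discrete analogue of the $L^2$ bound for Skorokhod integrals \citep{nualart}.

\begin{mylemma}\label{hoeff}
\begin{enumerate}
\item[(a)] For $m\le6$, $\;N_m(\Psi)\le C\{E\|\Psi\|^2+\sum_{|J|=m}E\|\Delta_J\Psi\|^2\}$.
\item[(b)] $N_2(\Psi)\le N_0(\Psi)^{1/3}N_3(\Psi)^{2/3}$.
\item[(c)] Let $d\in\{1,2\}$. For each $I$ of size $d$, let $\Psi^I$ be a random $d$-linear map that does not depend on $(X_k)_{k\in I}$, and write $\Psi^I(Y_I)$ for its value at $(Y_k)_{k\in I}$. Then
$E|\sum_I\Psi^I(Y_I)|^2\le\sum_IN_d(\Psi^I)$.
\end{enumerate}
\end{mylemma}
\begin{proof}
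If $J\subset S$, then $(\Delta_J\Psi)_S=\Psi_S$, because every other term of $\Delta_J\Psi$ omits a variable in $J$. So the sum in (a) is at least $\sum_S\binom{|S|}mE\|\Psi_S\|^2$, and (a) follows. Part (b) is H\"older's inequality.

In (c), $\Psi^I_S(Y_I)$ is a Hoeffding term indexed by $S\cup I$, and its second moment is at most $E\|\Psi^I_S\|^2$. At most $\binom{|S|+d}d\le(1+|S|)^d$ pairs $(I,S)$ share this index. Use orthogonality between indices and the Cauchy--Schwarz inequality within each index.
\end{proof}

For a fixed matrix $A$ let $\kappa(A)=\sup\{\|AH\|:0\preceq H\preceq L\Gamma\}$. For such $H$ we have $\tr H^2\le L^2\gamma^2$ and $H\Gamma^{-1}H\preceq LH$. Therefore
\begin{equation}\label{kappa}
\kappa(I_p)\le C\gamma,\qquad\kappa\{(n\Gamma)^{-1/2}\}^2\le C/n,\qquad\kappa(\mu^T)\le C|\mu|/n .
\end{equation}

\begin{mylemma}\label{stab}
If $I$ and $J$ are disjoint and $|I|+|J|+m\le6$, then
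\[
N_m(A\Delta_JG^{(I)})\le Cn^{-|J|}\kappa(A)^2 .
\]
\end{mylemma}
\begin{proof}
First take $m=0$, and condition on the observations outside $I\cup J$. The event $G^{(I\cup J)}=0$ contributes at most $Ce^{-cn}\kappa(A)^2$. On its complement write $H=G^{(I\cup J)}$, and for $S\subset J$ put
\[
H_S=\Big(H^{-1}+\sum_{k\in S}X_kX_k^T\Big)^{-1},\qquad Z_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}H_{S'} .
\]
Then $\Delta_JG^{(I)}=Z_J$. For $S'\subset S$ we have $H_S^{-1}H_{S'}=I_p+\sum_{k\in S\setminus S'}X_kX_k^TH_{S'}$. Taking the alternating sum gives, for nonempty $S$,
\[
Z_S=-H_S\sum_{k\in S}X_kX_k^TZ_{S\setminus k}.
\]
The matrix with columns $H_SX_k$, $k\in S$, has squared operator norm at most $\|H_S\|_\op\le L/n$. Hence, for any fixed vector $u$,
\[
|Z_Su|^2\le\frac Ln\sum_{k\in S}(X_k^TZ_{S\setminus k}u)^2 .
\]
Since $Z_{S\setminus k}$ does not involve $X_k$, induction gives $E|Z_Ju|^2\le|J|!\,(L/n)^{|J|}|Hu|^2$. Summing over the rows $u^T$ of $A$ proves the case $m=0$.

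For general $m$ use Lemma \ref{hoeff}(a) and $\Delta_{J'}\Delta_J=\Delta_{J\cup J'}$. Sets $J'$ that meet $I$ contribute nothing. At most $Cn^l$ of the others have $|J'\setminus J|=l$, and each contributes at most $Cn^{-|J|-l}\kappa(A)^2$.
\end{proof}

We now isolate the two effects of one observation. For a sign vector $a$ let
\[
F(a)=\sum_{j\ne k}a_ja_kY_j^TG^{(jk)}Y_k ,
\]
so that $F=U$ when $\mu=0$. For an index $i$ define
\[
v_i(a)=\sum_{j\ne i}a_jG^{(ij)}Y_j,\qquad x_i(a)=\frac2sY_i^Tv_i(a),\qquad
d_i(a)=\frac1s\sum_{\substack{j\ne k\\ j,k\ne i}}a_ja_kY_j^T(\Delta_iG^{(jk)})Y_k .
\]
Then
\begin{equation}\label{split}
F(a)/s=f_i(a)+a_ix_i(a)+d_i(a),
\end{equation}
where $f_i(a)$ does not involve $X_i$. None of $f_i(a)$, $x_i(a)$ and $d_i(a)$ involves $a_i$. By Lemmas \ref{hoeff}(c) and \ref{stab},
\begin{equation}\label{l2}
E|Av_i(a)|^2\le Cn\kappa(A)^2,\qquad Ed_i(a)^2\le C/n,\qquad EF(a)^2\le Cs^2 .
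\end{equation}
Let $E_i$ denote expectation over $X_i$ alone. The second bound below is the main estimate. It improves by a power of $n$ on what \eqref{l2} and the Cauchy--Schwarz inequality would give.

\begin{mylemma}\label{key}
Let $q=2+\delta/r$. For every $i$ and all sign vectors $a$ and $a'$,
\[
\|x_i(a)\|_q\le Cn^{-1/2},\qquad E\big|E_i\{x_i(a)d_i(a')\}\big|\le Cn^{-1-c}.
\]
\end{mylemma}
\begin{proof}
Write $v=v_i(a)=\sum_{j\ne i}\xi_j$, where $\xi_j=a_jG^{(ij)}Y_j$. Let $v^j=\sum_{k\ne i,j}a_kG^{(ijk)}Y_k$, which does not involve $X_j$, and put
\[
u_j=v-v^j=\xi_j+\sum_{k\ne i,j}a_k(\Delta_jG^{(ik)})Y_k .
\]
By \eqref{mom} and Lemmas \ref{hoeff}(c) and \ref{stab}, we have $\|\xi_j\|_r\le C\gamma$, $\|u_j\|_2\le C\gamma$ and $\|v^j\|_2\le C\sqrt n\gamma$.

Let $b=\delta/r$, so that $1/r+1/2+b/2=1$, and let $\varphi(v)=|v|^bv$. Then $E\varphi(v^j)^T\xi_j=0$ and $|\varphi(v)-\varphi(v^j)|\le2(|v^j|^b+|u_j|^b)|u_j|$. H\"older's inequality gives
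\[
E|v|^q=\sum_jE\{\varphi(v)-\varphi(v^j)\}^T\xi_j
\le2\sum_j\|\xi_j\|_r\|u_j\|_2(\|v^j\|_2^b+\|u_j\|_2^b)\le C(\sqrt n\gamma)^q .
\]
Since $Y_i$ is independent of $v$ and $q\le r$, the first bound follows.

For the second, put $\rho=n\gamma^2=s^2/n$ and $w=sE_i\{Y_id_i(a')\}$. Then $E_i\{x_i(a)d_i(a')\}=2v^Tw/(n\rho)$. Let $\Lambda=nE|E_i\{x_i(a)d_i(a')\}|$. For any fixed matrix $W$ with $0\prec W\preceq I_p$,
\begin{equation}\label{cs}
\Lambda^2\le4\rho^{-2}\,E|W^{-1}v|^2\,E|Ww|^2 .
\end{equation}
We have $Ww=\sum a'_ja'_k\Psi^{jk}(Y_j,Y_k)$, summed over distinct $j,k\ne i$, where
\[
\Psi^{jk}=E_i\{WY_i\otimes\Delta_iG^{(jk)}\}.
\]
The covariance of $WY_i$ is at most $I_p$, so Bessel's inequality gives $\|E_i(WY_i\otimes Z)\|^2\le E_i\|Z\|^2$ for any $Z$. Applying this to each Hoeffding term and using Lemma \ref{stab},
\[
N_3(\Psi^{jk})\le N_3(\Delta_iG^{(jk)})\le C\gamma^2/n .
\]
Define $g$ by $N_0(\Psi^{jk})=g\gamma^2/n$; it does not depend on $j$ and $k$. Parts (b) and (c) of Lemma \ref{hoeff} give
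\begin{equation}\label{wbound}
E|Ww|^2\le C\rho g^{1/3}.
\end{equation}

It remains to bound $g$. Condition on all observations other than $i,j,k$, and write $H=G^{(ijk)}$. The event $H=0$ contributes at most $Ce^{-cn}$ to $g$. On its complement,
\[
\Delta_iG^{(jk)}=-zz^T,\qquad z=\frac{HX_i}{(1+X_i^THX_i)^{1/2}},\qquad|z|^2\le\min(L/n,\,|HX_i|^2).
\]

Suppose first that $\rho\le n^{-\delta/12}$, and take $W=I_p$. By \eqref{mom},
\[
\|\Psi^{jk}\|^2\le E_i|z|^4\le Cn^{r/2-2}\gamma^r=C\rho^{\delta/2}\gamma^2/n .
\]
Also $E|v|^2\le C\rho$. Thus \eqref{cs} and \eqref{wbound} give $\Lambda^2\le Cg^{1/3}\le Cn^{-\delta^2/72}$.

Suppose instead that $\rho>n^{-\delta/12}$, and take $W=(n\Gamma)^{1/2}$. Let $(X',Y',z')$ be a conditionally independent copy of $(X_i,Y_i,z)$. We have $|z^Tz'|\le\min(L/n,|X_i^TH^2X'|)$. By H\"older's inequality and \eqref{mom}, with expectations taken over $X_i$ and $X'$,
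\begin{align*}
\|\Psi^{jk}\|^2&=E\{(z^Tz')^2\,Y_i^TW^2Y'\}
\le(L/n)^{3-r}E\{|X_i^TH^2X'|^{r-1}|Y_i^TW^2Y'|\}\\
&\le Cn^{r-3}\|H^2\|^{r-1}\|W^2\|
\le Cn^{r-3}(\gamma/n)^{r-1}n\gamma=C\gamma^\delta\,\gamma^2/n .
\end{align*}
Hence $g\le Cn^{-\delta/2}$. By \eqref{kappa} and \eqref{l2}, $E|W^{-1}v|^2\le C$. Therefore $\Lambda^2\le C\rho^{-1}n^{-\delta/6}\le Cn^{-\delta/12}$.
\end{proof}

\begin{mylemma}\label{swap}
Let $\phi$ and $\psi$ be real functions whose first three derivatives are bounded by $M\ge1$. Let $\iota\in\{0,1\}$, and define
\[
\Theta(a)=\psi\Big[E_\epsilon\,\phi\Big\{\frac{F(a)-\iota F(\epsilon)}s\Big\}\Big].
\]
If $\epsilon'$ is another independent vector of random signs, then $|E\Theta(\one)-E\Theta(\epsilon')|\le CM^4n^{-c}$.
\end{mylemma}
\begin{proof}
We use Lindeberg's replacement method. Fix $i$ and the signs $a_j$, $j\ne i$. It suffices to show that replacing $a_i=1$ by a random sign changes $E\Theta(a)$ by at most $CM^4n^{-1-c}$.

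By \eqref{split}, the argument of $\phi$ is $z_\epsilon+e_\epsilon+a_ix$, where
\[
z_\epsilon=f_i(a)-\iota f_i(\epsilon),\qquad
e_\epsilon=d_i(a)-\iota d_i(\epsilon)-\iota\epsilon_ix_i(\epsilon),\qquad x=x_i(a).
\]
For any array $z$ indexed by sign vectors, let $\mathcal G(z)=\psi'\{E_\epsilon\phi(z_\epsilon)\}E_\epsilon\phi'(z_\epsilon)$. The change to be bounded equals
\begin{equation}\label{change}
\frac12E\int_{-1}^1x\,\mathcal G(z+e+tx)\,dt .
\end{equation}
The derivative of $\mathcal G$ at $z$ in a direction $h$ is $E_\epsilon\{\ell_\epsilon(z)h_\epsilon\}$, where
\[
\ell_\epsilon(z)=\psi''(\bar\phi)\,\overline{\phi'}\,\phi'(z_\epsilon)+\psi'(\bar\phi)\,\phi''(z_\epsilon),
\]
and bars denote averages over the array. We have $|\ell_\epsilon|\le2M^3$ and
\[
|\ell_\epsilon(z+h)-\ell_\epsilon(z)|\le CM^4\min(1,\,|h_\epsilon|+\overline{|h|}).
\]
So, with $\beta=1-2/q\in(0,1)$,
\[
|\mathcal G(z+h)-\mathcal G(z)-E_\epsilon\{\ell_\epsilon(z)h_\epsilon\}|\le CM^4E_\epsilon|h_\epsilon|^{1+\beta}.
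\]

Insert this expansion in \eqref{change}, with $h=e+tx$. The constant term vanishes, since $z$ does not involve $X_i$ and $E_ix=0$. The term linear in $tx$ integrates to zero. The term containing $\epsilon_ix_i(\epsilon)$ vanishes, since neither $\ell_\epsilon(z)$ nor $x_i(\epsilon)$ involves $\epsilon_i$. In the terms containing $d_i$, apply $E_i$ first. As $\ell_\epsilon(z)$ does not involve $X_i$, Lemma \ref{key} bounds them by $CM^3n^{-1-c}$.

Finally, $1/q+(1+\beta)/2=1$. For each fixed $\epsilon$, Lemma \ref{key} and \eqref{l2} give
\[
E|x||h_\epsilon|^{1+\beta}\le\|x\|_q\|h_\epsilon\|_2^{1+\beta}\le Cn^{-1-\beta/2},
\]
which bounds the remainder.
\end{proof}

To remove the smoothing we need the random-sign distribution to be spread out. Let $\sigma^2=\sum_{i\ne j}U_{ij}^2$, so that $U(\epsilon)$ has conditional variance $2\sigma^2$.

\begin{mylemma}\label{variance}
We have $E\big|\sigma^2-n^2\|G\|^2\big|\le Cs^2n^{-c}$. With probability at least $1-Cn^{-c}$,
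\[
\sigma^2\ge s^2/8\qquad\text{and}\qquad\max_i\sum_{j\ne i}U_{ij}^2\le s^2n^{-c}.
\]
\end{mylemma}
\begin{proof}
By \eqref{mom}, $\|U_{ij}\|_r\le C\gamma$. Given the other observations, $U_{ij}^2$ has mean $\|G^{(ij)}\|^2$. By Lemma \ref{stab}, $E\big|\|G^{(ij)}\|^2-\|G\|^2\big|\le C\gamma^2n^{-1/2}$.

Truncating $U_{ij}^2/\gamma^2$ at $M^2$ changes it by at most $CM^{-\delta}$ in $L^1$. Let $Z_{ij}$ be the truncated variable minus its conditional mean given the other observations. Let $Z'_{34}$ be defined like $Z_{34}$, with $G^{(1234)}$ in place of $G^{(34)}$. Then $EZ_{12}Z'_{34}=0$. The function $\min(t^2,M^2)$ is $2M$-Lipschitz, so Lemma \ref{stab} gives $E|Z_{34}-Z'_{34}|\le CMn^{-1/2}$. Since $|Z_{ij}|\le M^2$, the average of the $Z_{ij}$ has second moment at most $C(M^3n^{-1/2}+M^4/n)$. Taking $M=n^{1/12}$ proves the first claim.

By \eqref{lln}, with probability at least $1-Cn^{-c}$ we have $G\ne0$ and $\tr\{(V+D)\Gamma^3\}\le2\gamma^2$. Expanding $(G-\Gamma/2)G^{-1}(G-\Gamma/2)\succeq0$ shows that $G\succeq\Gamma-\Gamma(V+D)\Gamma/4$. On this event, therefore, $\gamma\|G\|\ge\tr(G\Gamma)\ge\gamma^2/2$. With the first claim this gives the lower bound on $\sigma^2$.

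Lastly, $\|\sum_{j\ne i}U_{ij}^2\|_{r/2}\le Cs^2/n$. The maximum over $i$ thus has expectation at most $Cs^2n^{2/r-1}$, and Markov's inequality applies.
\end{proof}

We use two published results. Let $Q(a)=\sum_{i<j}c_{ij}a_ia_j$ with $\sum_{i<j}c_{ij}^2=1$, and suppose that the squared coefficients involving any one index sum to at most $\tau$. Let $Z$ be a standard normal vector. With an absolute constant $C$,
\begin{align}
\sup_t|\Pr\{Q(\epsilon)\le t\}-\Pr\{Q(Z)\le t\}|&\le C\tau^{1/16},\label{moo}\\
\sup_t\Pr\{|Q(Z)-t|\le h\}&\le Ch^{1/2}.\label{cw}
\end{align}
These are the degree-two cases of Theorem 2.1 of \citet{moo} and of the inequality of \citet{cw}.

\begin{proof}[Proof of Theorem \ref{main}]
Here $\mu=0$ and $F=U$. Let $\Pi(a)=\Pr_\epsilon\{F(\epsilon)\ge F(a)\}$, so that $\pi(\theta^\ast)=\Pi(\one)$. Fix $0<h<1$. By Lemma \ref{variance}, \eqref{moo} and \eqref{cw}, on an event $\mathcal E$ of probability at least $1-Cn^{-c}$,
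\[
\sup_t{\Pr}_\epsilon\{|F(\epsilon)-t|\le hs\}\le\omega:=C(h^{1/2}+n^{-c}).
\]
In particular, on $\mathcal E$ no atom of $F(\epsilon)$ has mass above $\omega$. Hence $u-\omega\le\Pr_{\epsilon'}\{\Pi(\epsilon')\le u\}\le u$ for $0\le u\le1$.

Choose a smooth nonincreasing $\phi$ that equals one on $(-\infty,0]$ and zero on $[h,\infty)$, with three derivatives bounded by $Ch^{-3}$. Put $\Pi_h(a)=E_\epsilon\phi[\{F(a)-F(\epsilon)\}/s]$. On $\mathcal E$ we have $\Pi(a)\le\Pi_h(a)\le\Pi(a)+\omega$ for every $a$.

Apply Lemma \ref{swap} with $\iota=1$ and with $\psi$ a translate of $\phi$. Writing $R=Ch^{-12}n^{-c}$, we obtain for every $u$
\[
\Pr\{\Pi_h(\epsilon')\le u-h\}-R\le\Pr\{\Pi_h(\one)\le u\}\le\Pr\{\Pi_h(\epsilon')\le u+h\}+R .
\]
Take $u=\alpha$ in the left inequality and $u=\alpha+\omega$ in the right. This gives
\[
|\Pr\{\Pi(\one)\le\alpha\}-\alpha|\le C(h^{1/2}+h^{-12}n^{-c}).
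\]
Choosing $h$ to be a small negative power of $n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fail}]
Let $k=p-1$, let $Z$ have rows $z_i^T$, and let $Q$ be the projection onto the columns of $\diag(e)Z$. The statistic $T$ is the squared length of the projection of $\one$ onto these columns together with $e$. Since $e^T(I_n-Q)e\le4n$,
\begin{equation}\label{Tlower}
T\ge\one^TQ\one+\frac{(\one^Te-\one^TQe)^2}{4n}.
\end{equation}
Changing the sign of $z_i$ preserves the joint law of $(Z,e)$, and changes the sign of $Q_{ij}$ for $j\ne i$. Given $e$, the entries $Q_{ij}$, $i<j$, are therefore centered and uncorrelated. Let $S=\{i:e_i=2\}$. As $\|Q\|^2=k$,
\[
\one^TQ\one=k+O_P(\sqrt k),\qquad\one^TQe=3\sum_{i\in S}Q_{ii}-k+O_P(\sqrt k).
\]

Let $H$ be the projection onto the columns of $Z$. Let $\beta_1,\ldots,\beta_k\in[0,1]$ be the eigenvalues of $(Z^TZ)^{-1}\sum_{i\in S}z_iz_i^T$. Then
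\[
\sum_{i\in S}Q_{ii}=\sum_l\frac{4\beta_l}{1+3\beta_l}
\ge\sum_l\beta_l+\frac34\sum_l\beta_l(1-\beta_l)
=\sum_{i\in S}H_{ii}+\frac34\sum_{i\in S,\,j\notin S}H_{ij}^2 .
\]
Given $Z$, the last two sums have means $k/3$ and $\frac29(k-\sum_iH_{ii}^2)$. Changing $e_i$ changes either sum by at most $H_{ii}$, so each has conditional variance at most $k$, by the Efron--Stein inequality.

Each $H_{ii}$ has a $\mathrm{Beta}\{k/2,(n-k)/2\}$ distribution, which gives $\sum_iH_{ii}^2=k^2/n+O_P(1)$. Consequently
\[
\one^TQe\ge\tfrac12k(1-k/n)-O_P(\sqrt k).
\]
Also $\one^Te=O_P(\sqrt n)=o_P(p)$. With probability tending to one, the last term of \eqref{Tlower} is thus at least a positive multiple of $p^2/n$. The result follows because $p^2/n\gg\sqrt p$.
\end{proof}

\section{Efficiency Results}\label{appB}

We keep the notation of Appendix \ref{appA}, with $D=0$. Thus $s=\sqrt p$, $\lambda=n|\mu|^2$, and $P$ is a projection of rank $p$. We use \eqref{closed} on the event that all the inverses are untruncated, whose probability tends to one. Write $m_i=1-P_{ii}$. From \eqref{closed},
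\begin{equation}\label{cubic}
U_{ij}-\frac{P_{ij}}{m_im_j}=U_{ij}\frac{P_{ij}^2}{m_im_j},\qquad\frac{P_{ij}^2}{m_im_j}\le\min(1,U_{ij}^2).
\end{equation}

\begin{mylemma}\label{clt}
If $p\to\infty$, the conditional distribution of $U(\epsilon)/(\sqrt2\sigma)$ converges in probability to $N(0,1)$.
\end{mylemma}
\begin{proof}
Let $\mathbf U$ be the matrix with entries $U_{ij}$ and zero diagonal. By \eqref{moo} and Lemma \ref{variance}, we may replace $\epsilon$ by a standard normal vector. After diagonalizing $\mathbf U$, Lyapunov's theorem shows that it suffices to prove $\|\mathbf U\|_\op=o_P(\sqrt p)$.

Let $M=p^{1/8}$. Let $\mathbf U'$ have entries $P_{ij}/(m_im_j)$ when $i\ne j$ and $m_i,m_j\ge1/M$, and zeros elsewhere. Since $\|P-\diag P\|_\op\le1$, we have $\|\mathbf U'\|_\op\le M^2$. By \eqref{cubic},
\[
|U_{ij}-U'_{ij}|\le|U_{ij}|\{\min(1,U_{ij}^2)+1(m_i^{-1}>M)+1(m_j^{-1}>M)\}.
\]
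Now $m_i^{-1}=1+X_i^TG^{(i)}X_i$, and the right side of this identity has bounded mean. Using $\|U_{ij}\|_r\le C\gamma$ with H\"older's and Markov's inequalities, we get $\|\mathbf U-\mathbf U'\|^2=O_P\{p(\gamma^\delta+M^{-\delta/r})\}=o_P(p)$.
\end{proof}

\begin{mylemma}\label{resolvent}
Suppose that $p\to\infty$, $p/n\to\zeta<1$ and $|\mu|\to0$. If $\zeta=0$, or if the scores are normal, then
\begin{equation}\label{limits}
n\mu^TG\mu=|\mu|^2\Big\{\frac1{1-\zeta}+o_P(1)\Big\},\qquad
\frac{n^2\|G\|^2}p=\frac1{(1-\zeta)^3}+o_P(1).
\end{equation}
\end{mylemma}
\begin{proof}
If $\zeta=0$, Lemma \ref{eig} gives the upper bounds. The lower bounds follow from \eqref{lln}, together with $(\mu^TV^{-1}\mu)(\mu^TV\mu)\ge|\mu|^4$ and $\tr V^{-2}\ge p^3/(\tr V)^2$.

For normal scores and $\zeta>0$, write $V=A+n\bar X\bar X^T$. The matrix $A$ is independent of $\bar X$, and is Wishart with $n-1$ degrees of freedom and scale $\Sigma=I_p-\mu\mu^T$. Here $\|\Sigma-I_p\|_\op\to0$.

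We use three standard facts. The variable $\mu^TA^{-1}\mu$ is distributed as $\mu^T\Sigma^{-1}\mu/\chi^2_{n-p}$. The least eigenvalue of $A/n$ tends to $(1-\sqrt\zeta)^2$. The empirical spectrum of $A/n$ tends to the Marchenko--Pastur law, whose second inverse moment is $(1-\zeta)^{-3}$ \citep{baisil}. These give \eqref{limits} with $A^{-1}$ in place of $G$.

By interlacing, $|\tr A^{-2}-\tr V^{-2}|\le\|A^{-1}\|_\op^2=O_P(n^{-2})$. Also, conditioning on $A$,
\[
0\le\mu^T(A^{-1}-V^{-1})\mu\le n(\mu^TA^{-1}\bar X)^2=O_P(|\mu|^4/n+|\mu|^2/n^2).
\]
Both differences are negligible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
Substituting $X_i=Y_i+\mu$ gives
\[
U(\one)=F(\one)+2\sum_i\mu^Tv_i(\one)+\sum_{i\ne j}\mu^TG^{(ij)}\mu .
\]
By \eqref{kappa} and \eqref{l2}, $\|\mu^Tv_i(\one)\|_2\le C|\mu|/\sqrt n$. By Lemma \ref{stab}, $E|\mu^T(G^{(ij)}-G)\mu|\le C|\mu|^2n^{-3/2}$. Since $|\mu|\le1$, it follows that
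\begin{equation}\label{drift}
U(\one)=F(\one)+n^2\mu^TG\mu+O_P(\sqrt\lambda).
\end{equation}

For (i), note that $F(\one)$ and $\sigma$ are $O_P(\sqrt p)$. The Cauchy--Schwarz inequality and \eqref{lln} give $n^2\mu^TG\mu\ge\lambda\{1-o_P(1)\}$. Hence $U(\one)/\sqrt p\to\infty$, and $\pi(\theta)\to0$ in probability by Chebyshev's inequality.

For (ii) and (iii) we argue along subsequences. If $\lambda/\sqrt p\to\infty$, all the probabilities concerned tend to zero. So assume that $\lambda/\sqrt p\to\ell<\infty$, which implies $|\mu|\to0$. Assume also that $p/n\to\zeta$, and that $p$ is either constant or tends to infinity.

Suppose that $p$ is constant. Then $V/n\to I_p$ and $h=\max_iP_{ii}\to0$ in probability. For a sign vector $a$ put $b_i=a_i/m_i$, so that
\[
\sum_{i\ne j}\frac{a_ia_jP_{ij}}{m_im_j}=|Pb|^2-\sum_i\frac{P_{ii}}{m_i^2}.
\]
When $h\le1/4$ we have $|b-a|^2\le2ph$ and $\sum_{i,j}|P_{ij}|^3\le ph$. With \eqref{cubic} this yields
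\[
\big|U(a)-(|Pa|^2-p)\big|\le C\{\sqrt{ph}\,|Pa|+ph\}.
\]
By the Lindeberg--Feller theorem, $|P\one|^2$ converges in law to $\chi^2_p(\ell\sqrt p)$, and the conditional law of $|P\epsilon|^2$ converges to $\chi^2_p$. This proves (ii) in this case. Hotelling's test has the same limit, which gives (iii).

Suppose that $p\to\infty$. By Lemmas \ref{variance}, \ref{clt} and \ref{resolvent}, the conditional law of $U(\epsilon)/\sqrt p$ converges in probability to $N\{0,2(1-\zeta)^{-3}\}$. Moreover,
\[
E\{U(\epsilon)-F(\epsilon)\}^2=2\sum_{i\ne j}E(U_{ij}-Y_i^TG^{(ij)}Y_j)^2\le C|\mu|^2,
\]
so $F(\epsilon)/\sqrt p$ has the same limit. By Lemma \ref{swap} with $\iota=0$ and $\psi(t)=t$, so does $F(\one)/\sqrt p$. By \eqref{drift} and \eqref{limits}, $U(\one)/\sqrt p$ converges to this normal law shifted by $\ell/(1-\zeta)$. Therefore
\[
\Pr(\theta\in\mathcal C_n)\to\Phi\big\{z_{1-\alpha}-\ell\sqrt{(1-\zeta)/2}\big\}.
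\]

For $\zeta=0$ this is the limit of the noncentral chi-squared probability in (ii). For normal scores, Hotelling's statistic is a multiple of $\chi^2_p(\lambda')/\chi^2_{n-p}$, with independent numerator and denominator and $\lambda'=\lambda/(1-|\mu|^2)$. The normal approximation to these two variables gives the same limit for its acceptance probability, as in \citet{bs}. This proves (iii).
\end{proof}

\end{document}
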